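# Can We Tell What Game They Are Playing? Learning Extensive Form Games from Single Plays

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentiable game solvers make it possible to fit the payoffs of a zero-sum extensive form game to observed play, but the fit is non-convex and comes with no guarantee. This paper asks when the game can be learned efficiently. Payoffs are linear in $d$ unknown parameters and depend on a context. The players follow the quantal response equilibrium, and each context is seen with a single play. We show that 1) at every fixed level of rationality, all such games can be learned in time polynomial in $d$, the size of the tree and the inverse error, from a number of plays that does not depend on the tree; and 2) the degree of the polynomial must grow with rationality, even in four-move games where every action has constant probability and all private information is revealed. If only one player is observed, polynomial time fails at every level of rationality. The lower bounds are unconditional for statistical query algorithms, and hold for all algorithms if noisy parities are hard to learn.

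## 1 Introduction

Most work on large zero-sum games starts from known payoffs and computes strategies. Ling, Fang and Kolter [2018] reversed this. They differentiate through the quantal response equilibrium (QRE) of an extensive form game, and use gradient descent to fit payoffs that depend on side information. The method worked on small poker and security games and was later scaled up [Ling et al., 2019]. These experiments leave open whether any efficient method is guaranteed to find the game.

Existing guarantees mostly require the players' strategies as an intermediate input. Two-step methods estimate the strategies and then solve the equilibrium conditions for the payoffs [Hotz and Miller, 1993; Liao et al., 2025]. Their first step needs many plays of the same game, or a likelihood maximization whose cost is the issue here. Computational rationalization [Waugh et al., 2011] concerns normal form games. Goktas et al. [2024] obtain polynomial time when the equilibrium is given, and stationary points when only histories are given. Bergerault et al. [2026] list computing reward estimates from the trajectories of dynamic games as an open challenge. Known obstacles to imitation in games come from states that the data never visit [Tang et al., 2024; Freihaut et al., 2025].

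In this paper we give what is, to our knowledge, the first polynomial-time algorithm that learns arbitrary zero-sum extensive form games of bounded rationality from single plays. The difficulty is that improving a model of one player requires knowing how it would fare against the *true* other player, and the data contain no such encounters. We simulate them with importance weights, which we estimate by differentiating through the solver many times. The error of these weights is a small fraction of the current model's error, so one fixed order of differentiation suffices at every accuracy.

We then show that the exponent must depend on rationality. We construct a game whose equilibrium computes a parity of hidden bits. Every step of the computation is played often, but the two players' probabilities cancel so that a play reveals only noisy parities. Learning can thus be hard even when the data cover the whole tree. Full proofs are in the appendices.

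## 2 Learning and Quantal Response in Extensive Form Games

### 2.1 Regularized Zero-Sum Games

Consider a two-player game tree with $N$ nodes, perfect recall and known positive chance probabilities. At leaf $z$ the min player pays $g(z)$ to the max player. With realization plans $u,v$ and sequence form payoff matrix $P$, the players solve

$$\min_u\max_v\; u^TPv+\Psi(u)-\Psi(v),\qquad \Psi(u)=\sum_I\sum_{a\in\mathcal A_I}u_a\log\frac{u_a}{u_{\mathrm{par}(I)}}. \tag{1}$$

Here $I$ ranges over the player's information sets, and $\mathrm{par}(I)$ is the player's sequence leading to $I$.

Let $M$ be the payoff matrix of the reduced normal form, so that $|M_{ij}|\le\|g\|_\infty$. By Theorem 1 of Ling et al. [2018], the unique solution of (1) is realization equivalent to the logit QRE [McKelvey and Palfrey, 1995] of $M$. This is the pair of mixed strategies with

$$p\propto\exp(-Mq),\qquad q\propto\exp(M^Tp). \tag{2}$$

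We compute with (1) and use (2) for the analysis.

### 2.2 The Learning Problem

In context $x$ the payoffs are
$$g_\theta(x,z)=\phi_0(x,z)+\theta^T\phi(x,z).$$
The features are known, and $\theta$ lies in a known closed convex set $\Theta\subseteq[-1,1]^d$ with $d\ge2$. We assume that the coordinates of $\phi$, and the payoffs for all $\theta\in\Theta$, are at most $B$ in absolute value. Since (1) has temperature one, $B$ measures rationality.

The learner receives independent pairs $(x,z)$. The context comes from an arbitrary unknown distribution. The leaf comes from the equilibrium distribution $\mu_{\theta^*}(\cdot\mid x)$ for an unknown $\theta^*\in\Theta$.

Starred symbols refer to $\theta^*$, and unstarred ones to a guess $\theta$. We measure error by the symmetrized KL divergence between complete strategies,

$$J(\theta;x)=(p^*-p)^T\log\frac{p^*}{p}+(q^*-q)^T\log\frac{q^*}{q},\qquad J(\theta)=\mathbb E_xJ(\theta;x).$$

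Pinsker's inequality gives $\|p^*-p\|_1^2+\|q^*-q\|_1^2\le J(\theta;x)$. A model with small $J$ therefore predicts how each player's strategy performs against *any* opponent.

#### A Note on Identifiability

Let $\Gamma=M^*-M$. The quantity
$$\mathbb E_x\big[\mathrm{Var}_{p^*}(\Gamma q^*)+\mathrm{Var}_{q^*}(\Gamma^Tp^*)\big]$$
is a quadratic form in $\theta^*-\theta$. For $B\ge 1$ it is within a factor $e^{O(B)}$ of $J(\theta)$, by Lemma 2 with $\theta$ and $\theta^*$ exchanged. Its kernel thus consists exactly of the unidentifiable directions, as in the rank condition of Liao et al. [2025]. Driving $J$ to zero recovers $\theta^*$ modulo this kernel.

## 3 Learning in Polynomial Time

### 3.1 A Direction of Progress

Fix $x$ and put $\omega=\theta^*-\theta$. Write $\mathbb E$ and $\|\cdot\|$ for the expectation and $L^2$ norm under $\mu=\mu_\theta(\cdot\mid x)$. A play is a path $n_0,n_1,\dots$ that stays at its leaf once it arrives. Move $t$ leads from $n_{t-1}$ to $n_t$.

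Let $\alpha_t$ be the min player's realization weight at $n_t$ under $\theta^*$, divided by the same weight under $\theta$. Define $\beta_t$ likewise for the max player, and put $h_t=\alpha_t\beta_t$. Symbols without a subscript denote values at the leaf, so $h=\mu^*/\mu$. By (2), $\alpha_t,\beta_t\in[1/K,K]$ with $K=e^{4B}$.

Substituting (2) into the definition of $J$ gives

$$J(\theta;x)=p^T\Gamma q^*-p^{*T}\Gamma q=\omega^T\,\mathbb E[(\beta-\alpha)\phi]. \tag{3}$$

This is the usual monotonicity calculation for zero-sum games. It shows that $\mathbb E[(\beta-\alpha)\phi]$ points toward $\theta^*$. This vector is a pseudo-likelihood score [Aguirregabiria and Mira, 2007], and we follow it as the GLMtron follows its residual [Kakade et al., 2011]. However, a play is weighted by the product $\alpha\beta$, while (3) needs the two factors separately.

### 3.2 Differentiating Repeatedly Through QRE Solutions

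For a multi-index $\nu$, define
$$H_\nu(x,z)=\frac{\partial_\theta^\nu\mu_\theta(z\mid x)}{\nu!\,\mu_\theta(z\mid x)}.$$
The algorithm has an order $D$ and a step size $\eta$. It starts anywhere in $\Theta$ and repeats the following round.

1. Fit $h_c=1+\sum_{1\le|\nu|\le D}c_\nu H_\nu$, subject to $|c_\nu|\le2^D$. To do so, run stochastic gradient descent on fresh data with the convex loss $\|h_c(x,\cdot)\|^2-2h_c(x,z)$.
2. Draw a fresh pair $(x,z)$. Clip $h_c(x,\cdot)$ to $[K^{-2},K^2]$ to obtain $\tilde h$, and set $\tilde h_t=\mathbb E[\tilde h\mid n_t]$. Let $\tilde\alpha_t$ be the product of $\tilde h_s/\tilde h_{s-1}$ over the min player's moves $s\le t$, clipped to $[1/K,K]$. Define $\tilde\beta_t$ from the max player's moves.
3. With $G_t=\mathbb E[\phi\mid n_t]$, compute along the observed play
$$\gamma=\sum_{\text{max moves }t}\frac{G_t-G_{t-1}}{\tilde\alpha_{t-1}}\;-\sum_{\text{min moves }t}\frac{G_t-G_{t-1}}{\tilde\beta_{t-1}}.$$
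Replace $\theta$ by the projection of $\theta+\eta\gamma$ onto $\Theta$.

The output $\hat\theta$ is the iterate at the start of a uniformly random round.

**Theorem 1.** *For every $B\ge1$ there are $D$ and $C_B$, both $\exp(O(B^2))$, with the following property. For every tree, features, context distribution and $\epsilon\in(0,1)$, the algorithm with a suitable step size and number of rounds achieves expected error $J(\hat\theta)$ at most $\epsilon$. It uses $d^{C_B}\epsilon^{-4}$ plays and $\mathrm{poly}(N)\,d^{C_B}\epsilon^{-4}$ operations.*

*Proof. (Sketch)* The QRE extends holomorphically to a neighborhood of the segment from $\theta$ to $\theta^*$ whose width depends only on $B$. On this neighborhood it stays within $e^{O(B)}\sqrt J$ of the current QRE. Derivatives of bounded order therefore approximate $h$ to within a small multiple of $\sqrt J$. The bias of $\omega^T\gamma$ is at most $e^{O(B)}\sqrt J\,\|\tilde h-h\|$, which is then a small fraction of the progress in (3). Appendix A gives the full proof. ∎

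The continuation of a Taylor series along a segment follows Barvinok [2016]. The product form of the bias is the principle behind doubly robust estimation [Jiang and Li, 2016; Chernozhukov et al., 2018].

#### Implementation Notes

An operation is a step of real arithmetic, a feature evaluation, a projection onto $\Theta$, or a solution of (1). The $H_\nu$ are obtained by expanding the KKT conditions of (1) as power series in $\theta$. Every coefficient solves a linear system with the same KKT matrix that ordinary backpropagation uses. Conditional expectations take one pass up the tree. The normal form is never built.

## 4 Limits of Learning

### 4.1 Noisy Parities

In the *$(r,n)$ parity problem* with bias $\rho\in(0,1)$, the secret is $(i_1,\dots,i_r)\in[n]^r$. An example is a uniform matrix $W\in\{\pm1\}^{r\times n}$ together with a random sign of mean $\rho\prod_lW_{l,i_l}$.

For $n=2$ this is learning parity with noise (LPN) in dimension $r$, which is conjectured to need superpolynomial time [Blum et al., 2003]. For fixed $r$ it is the sparse parity problem, for which known algorithms take time $n^{\Omega(r)}$ [Valiant, 2015].

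A *statistical query* algorithm [Kearns, 1998] sees the data only through means of $[-1,1]$-valued functions, each reported within a tolerance $t$. This includes training any architecture with bounded gradients that are known up to a tolerance.

### 4.2 A Four-Move Game

Say that a learner *predicts to error $\epsilon$* if, with probability at least $2/3$, it outputs a predictor whose total variation distance from the law of the observation is at most $\epsilon$ on average over $x$. The predictor may have any form, and its evaluation time counts toward the running time. This is a weaker goal than making $J$ small.

**Theorem 2.** *Fix $\rho\in(0,1)$. There is $\epsilon_0>0$ such that the following holds. For every $r\ge2$ there is a tree with $O(r)$ nodes, in which one chance move is followed by at most four binary decisions. For every $n\ge2$ it carries a learning problem with $d=rn$, $B=O(r^2)$ and $n^r$ candidates for $\theta^*$, such that:*

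*(a) Under every candidate and in every context, every action has probability at least $1/30$, and every leaf has probability $\Omega(1/r)$.*

*(b) With unlimited computation, $O(r\log n)$ plays identify $\theta^*$ with high probability.*

*(c) A learner that predicts to error $\epsilon_0$ solves the $(r,n)$ parity problem with bias $\rho$, with polynomial overhead.*

*(d) A statistical query learner that predicts to error $\epsilon_0$ with tolerance $t$ needs $\Omega(t^2n^r)$ queries.*

*Proof. (Sketch)* We choose the equilibrium first. Each player's second move carries a partial product of the hidden bits. The opponent's first move cancels this partial product from the probability of every node. We then solve for payoffs, affine in the hidden bits, that make these strategies the QRE. The equations reduce to a flow problem on a connected graph. Appendix B gives the full proof. ∎

Taking $n=2$ shows that time polynomial in $d$, $N$ and $B$ together is impossible if LPN is hard. Fixing $r$ shows that statistical query learners need $d^{\Omega(\sqrt B)}$ queries or inverse tolerance. Thus no single polynomial in $d$ serves for all fixed games.

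### 4.3 Observing One Player

Ling et al. [2018] also learn a security game from the defender's actions alone. Theorem 1 has no general analogue for such data.

**Theorem 3.** *For every $B>0$, $\rho\in(0,1)$ and $r\ge2$ there is $\epsilon>0$ with the following property. For every $n\ge2$ there is a $2\times2^r$ matrix game with $d=rn$, and with payoffs and features bounded by $B$, in which (c) and (d) hold for observing and predicting the row player's action to error $\epsilon$.*

*Proof.* Let the context be $W$, let $\Theta$ be a product of $r$ simplices, and put $y_l=\sum_m\theta_{l,m}W_{l,m}$. At the vertex of $\Theta$ given by the secret, $y_l=W_{l,i_l}$. Index the rows by $s\in\{\pm1\}$ and the columns by $\xi\in\{\pm1\}^r$. With $\kappa=\min(B,\rho)/2$, use the payoff
$$\kappa\Big(s\prod_l\xi_l+\frac1r\sum_l\xi_ly_l\Big).$$

Relabeling $\xi_l\mapsto\xi_ly_l$ and $s\mapsto s\prod_l y_l$ gives the game with $y=(1,\dots,1)$. So the mean of $s$ is $m_0\prod_ly_l$, where $m_0$ depends only on $r$ and $\kappa$. Moreover $|m_0|\le\tanh\kappa\le\rho$.

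If $m_0$ were zero, then at $y=(1,\dots,1)$ the $\xi_l$ would be independent with mean $\tanh(\kappa/r)$. This would give $m_0=-\tanh(\kappa\tanh^r(\kappa/r))\ne0$, a contradiction.

The observations are therefore parity examples with nonzero bias $m_0$. They can be produced from examples of bias $\rho$ by random sign flips. The decoding and counting arguments in Part 4 of Appendix B apply with $\epsilon=|m_0|/20$. ∎

### 4.4 Discussion

The error $\epsilon$ in Theorem 3 does not depend on $d$. So for one-sided data, no polynomial in $d$, $N$ and $1/\epsilon$ suffices, however small $B$ is. The equilibrium is just as smooth in that setting, which shows that Theorem 1 does not follow from smoothness alone.

Our results have limits. Theorem 1 assumes a correctly specified linear model and an exact solver, and its exponent is too large for practical use. We do not close the gap between the exponents $\Omega(\sqrt B)$ and $\exp(O(B^2))$. Theorem 2 relies on seeing only one play in each context.

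## 5 Conclusion

At fixed rationality, single plays suffice to learn zero-sum extensive form games in polynomial time. Both the bound on rationality and the observation of both players are needed, and good coverage of the tree cannot replace the former. It remains to find the correct exponent, and to determine how many repeated plays of a context make it an absolute constant.

## References

- V. Aguirregabiria and P. Mira. Sequential estimation of dynamic discrete games. *Econometrica*, 2007.
- A. Barvinok. *Combinatorics and Complexity of Partition Functions*. Springer, 2016.
- A. Bergerault, C. Kone and G. Ramponi. Learning rewards in strategic games. arXiv:2610.21912, 2026.
- A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*, 1994.
- A. Blum, A. Kalai and H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. *JACM*, 2003.
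- V. Chernozhukov et al. Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal*, 2018.
- T. Freihaut et al. Learning equilibria from data: provably efficient multi-agent imitation learning. arXiv:2505.17610, 2025.
- D. Goktas, A. Greenwald, S. Zhao, A. Koppel and S. Ganesh. Efficient inverse multiagent learning. *ICLR*, 2024.
- V. J. Hotz and R. Miller. Conditional choice probabilities and the estimation of dynamic models. *Review of Economic Studies*, 1993.
- N. Jiang and L. Li. Doubly robust off-policy value evaluation for reinforcement learning. *ICML*, 2016.
- S. Kakade, A. Kalai, V. Kanade and O. Shamir. Efficient learning of generalized linear and single index models with isotonic regression. *NIPS*, 2011.
- M. Kearns. Efficient noise-tolerant learning from statistical queries. *JACM*, 1998.
- J. Liao, Z. Zhu, E. Fang, Z. Yang and V. Tarokh. Decoding rewards in competitive games. *ICML*, 2025. arXiv:2601.12707.
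- C. K. Ling, F. Fang and J. Z. Kolter. What game are we playing? End-to-end learning in normal and extensive form games. *IJCAI*, 2018.
- C. K. Ling, F. Fang and J. Z. Kolter. Large scale learning of agent rationality in two-player zero-sum games. *AAAI*, 2019.
- R. McKelvey and T. Palfrey. Quantal response equilibria for normal form games. *Games and Economic Behavior*, 1995.
- J. Tang, G. Swamy, F. Fang and Z. S. Wu. Multi-agent imitation learning: value is easy, regret is hard. arXiv:2406.04219, 2024.
- G. Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *JACM*, 2015.
- K. Waugh, B. Ziebart and J. A. Bagnell. Computational rationalization: the inverse equilibrium problem. *ICML*, 2011.

## A Proof of Theorem 1

**Notation.** $\Lambda$ denotes a quantity $e^{O(B)}$, with an absolute constant in the exponent, which may change between occurrences. We write $\Delta X_t=X_t-X_{t-1}$. Until Part 4 the context is fixed and $J=J(\theta;x)$. Put $\kappa=1/(200B)$ and $w=\kappa/(2B)$.

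### Part 1: Complex Payoffs

Let $\mathcal D$ be the set of complex matrices with $|\mathrm{Re}\,M_{ij}|<2B$ and $|\mathrm{Im}\,M_{ij}|<\kappa$. A *solution* for $M$ is a pair of complex vectors $p,q$ such that:

- each vector sums to one;
- all entries are nonzero, with argument in $[-\frac12,\frac12]$;
- $\log p+Mq$ and $\log q-M^Tp$ are constant vectors.

**Lemma 1.** *Every $M\in\mathcal D$ has exactly one solution, and it is holomorphic in $M$. The moduli of its entries are within a factor $\Lambda$ of the uniform distribution.*

*Proof.* Let $(p,q)$ and $(p',q')$ be solutions for $M,M'\in\mathcal D$. Put $\dot p=p-p'$, $\dot q=q-q'$ and
$$\mathcal J=\mathrm{Re}\big[\dot p^{\mathsf H}(\log p-\log p')+\dot q^{\mathsf H}(\log q-\log q')\big].$$

We have $\dot p_i=L_i(\log p_i-\log p_i')$, where $L_i=\int_0^1p_i^s(p_i')^{1-s}ds$. Here $|\arg L_i|\le\frac12$ and $|L_i|\le(|p_i|+|p'_i|)/2$. In particular $\sum_i|L_i|\le1/\cos\frac12$. Define $L'_j$ from $q,q'$ in the same way. By Cauchy–Schwarz and $\cos^2\frac12>\frac34$,

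$$\mathcal J\ge\cos\tfrac12\Big(\sum_i\frac{|\dot p_i|^2}{|L_i|}+\sum_j\frac{|\dot q_j|^2}{|L'_j|}\Big)\ge\tfrac34\big(\|\dot p\|_1^2+\|\dot q\|_1^2\big). \tag{4}$$

Since $\dot p$ and $\dot q$ sum to zero, the defining equations give
$$\mathcal J=\mathrm{Re}\big[-\dot p^{\mathsf H}M\dot q+\dot q^{\mathsf H}M^T\dot p\big]+\mathrm{Re}\big[-\dot p^{\mathsf H}(M-M')q'+\dot q^{\mathsf H}(M-M')^Tp'\big].$$
The real part of $M$ cancels from the first term. That term is thus at most $2\kappa\|\dot p\|_1\|\dot q\|_1\le\mathcal J/2$, and

$$\mathcal J\le2\,|\dot p^{\mathsf H}(M-M')q'|+2\,|\dot q^{\mathsf H}(M-M')^Tp'|. \tag{5}$$

Taking $M'=M$ proves uniqueness.

Next take $M'=\mathrm{Re}\,M$ with its real QRE. Then (4) and (5) give $\|\dot p\|_1+\|\dot q\|_1\le6\kappa$. Since $Mq=M'q'+M\dot q+(M-M')q'$, we get
$$|\mathrm{Im}(Mq)_i|\le18B\kappa+\kappa<\tfrac18,\qquad|(Mq)_i|\le4B.$$
The vector $p$ is $\exp(-Mq)$ divided by its sum. Hence $|\arg p_i|\le\frac14$ and the bound on moduli holds. The same is true of $q$.

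The Jacobian of the defining equations is nonsingular at any solution. Indeed, a kernel vector $(\dot p,\dot q)$ has zero sums and makes $\dot p/p+M\dot q$ and $\dot q/q-M^T\dot p$ constant. The calculation above, with $L=p$ and $L'=q$, gives
$$\tfrac34(\|\dot p\|_1^2+\|\dot q\|_1^2)\le2\kappa\|\dot p\|_1\|\dot q\|_1,$$
so the vector is zero.

The set of $M\in\mathcal D$ that have a solution is therefore open, by the holomorphic implicit function theorem. It is closed in $\mathcal D$ by the bounds on moduli and arguments. It contains the real matrices and $\mathcal D$ is connected, so it is all of $\mathcal D$. By uniqueness, the local holomorphic solutions agree. ∎

### Part 2: Approximation with Relative Error

Return to the real matrices $M$ and $M^*=M+\Gamma$. Let $\Omega$ be the set of complex $t$ at distance less than $w$ from $[0,1]$. For $t\in\Omega$ we have $M+t\Gamma\in\mathcal D$. Let $p(t),q(t)$ be its solution, and put
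$$h(t)(z)=\frac{1}{\mu(z)}\sum_{i,j}p_i(t)q_j(t)\Pr(z\mid i,j).$$
Thus $h(0)=1$ and $h(1)=h$.

**Lemma 2.** *Let $\sigma^2=\mathrm{Var}_p(\Gamma q)+\mathrm{Var}_q(\Gamma^Tp)$. Then $J/\Lambda\le\sigma^2\le\Lambda J$. Moreover $\|h(t)-1\|\le\Lambda\sqrt J$ for all $t\in\Omega$.*

*Proof.* Let
$$X(t)^2=\sum_i\frac{|p_i(t)-p_i|^2}{p_i}+\sum_j\frac{|q_j(t)-q_j|^2}{q_j}.$$
Apply (4) and (5) to $M+t\Gamma$ and $M$. By Lemma 1, $|L_i|\le\Lambda p_i$ and $|L'_j|\le\Lambda q_j$, so $\mathcal J\ge X(t)^2/\Lambda$. In (5) we may center $\Gamma q$ and $\Gamma^Tp$, so $\mathcal J\le2|t|\sigma X(t)$. Hence $X(t)\le\Lambda\sigma$. At $t=1$ we have $\mathcal J=J$, which gives $J\le\Lambda\sigma^2$.

For the converse, (2) gives
$$\Gamma q=-\log(p^*/p)-M^*(q^*-q)+\text{const}.$$
The first term has $L^2(p)$ norm at most $\sqrt{KJ}$, because $p^*\ge p/K$. The second is at most $B\sqrt J$ in every entry, by Pinsker's inequality. The same bounds apply to $\Gamma^Tp$. So $\sigma^2\le\Lambda J$.

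Finally, $h(t)(z)$ is the conditional expectation of $p_i(t)q_j(t)/(p_iq_j)$ given $z$, when $(i,j)\sim p\times q$. Jensen's inequality and Lemma 1 give $\|h(t)-1\|\le\Lambda X(t)\le\Lambda\sqrt J$. ∎

**Lemma 3.** *For every $A\ge2$ there is $D\le\exp(O(B^2))\log A$ with the following property. There are coefficients $|c_\nu|\le2^D$, independent of $x$, such that $\|h_c-h\|\le\sqrt J/A$.*

*Proof.* Put $s=1-e^{-2/w}$, $R=(1+s)/(2s)$ and $\psi(\zeta)=-\frac w2\log(1-s\zeta)$. Then $\psi(0)=0$ and $\psi(1)=1$. For $|\zeta|\le R$,
$$-\tfrac w2\log2\le\mathrm{Re}\,\psi\le1+\tfrac w2\log2,\qquad|\mathrm{Im}\,\psi|\le\tfrac{\pi w}4,$$
so $\psi(\zeta)\in\Omega$.

Truncate the Taylor series of $h(\psi(\zeta))$ at degree $D$ and set $\zeta=1$. By Lemma 2 and Cauchy's estimates, the result differs from $h$ by at most $\Lambda\sqrt J\,R^{-D}/(R-1)$ in norm. Since $R-1\ge\frac12e^{-800B^2}$, a degree $D$ of the stated size suffices.

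The coefficient of $t^j$ in $h(t)$ is $\sum_{|\nu|=j}\omega^\nu H_\nu$. The truncation is therefore $h_c$ with $c_\nu=b_{|\nu|}\omega^\nu$, where $b_j$ is the sum of the coefficients of $\psi^j$ up to degree $D$. All coefficients of $\psi^j$ are nonnegative and they sum to one. Hence $0\le b_j\le1$ and $|c_\nu|\le2^D$. ∎

### Part 3: The Bias of the Update

Write $\mathbb E^*$ for expectation under $\mu^*$.

**Lemma 4.** *For any fixed $\tilde h$ with values in $[K^{-2},K^2]$,*
$$|\omega^T\mathbb E^*\gamma-J|\le\Lambda\sqrt J\,\|\tilde h-h\|,\qquad\mathbb E^*\|\gamma\|_2^2\le\Lambda d.$$

*Proof.* Under $\mu$, the processes $\alpha_t,\beta_t,h_t,G_t$ are martingales. The first changes only at min moves and the second only at max moves. The terms of $\gamma$ are martingale differences, so $\mathbb E\|\gamma\|_2^2\le K^2B^2d$. Changing measure to $\mu^*$ costs a factor $K^2$, which proves the second bound.

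We next bound the error of the weights. Let $e_t=\max_{s\le t}|1/\tilde\beta_s-1/\beta_s|$, with final value $e$. The ratio $k_t=\tilde h_t/h_t$ is a martingale under $\mu^*$, with values in $[K^{-4},K^4]$. Its quadratic variation $V=\sum_t(\Delta k_t)^2$ satisfies
$$\mathbb E^*V\le\mathbb E^*(k-1)^2\le K^2\|\tilde h-h\|^2.$$

Before clipping, $\log(\tilde\beta_t/\beta_t)$ is the sum of $\log(k_s/k_{s-1})$ over max moves $s\le t$. Let $Y_t$ be the sum of $\Delta k_s/k_{s-1}$ over the same moves. It is a $\mu^*$-martingale, and the two sums differ by at most $\Lambda V$. After clipping,
$$e\le K\min\big(1,\ \max_t|Y_t|+\Lambda V\big).$$
Since $\min(1,X)^2\le X$ for $X\ge0$, this gives $e^2\le\Lambda(\max_tY_t^2+V)$. Doob's inequality and a change of measure yield

$$\|e\|\le\Lambda\|\tilde h-h\|. \tag{6}$$

Let $m_t=\omega^TG_t$, so that $|m_t|\le2B$. As $\Delta m_t$ has conditional mean zero under $\mu$, the min moves contribute
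$$-\mathbb E\sum_{\text{min moves}}\frac{h_t\,\Delta m_t}{\tilde\beta_{t-1}}=-\mathbb E\sum_{\text{min moves}}\frac{\Delta h_t\,\Delta m_t}{\tilde\beta_{t-1}}$$
to $\omega^T\mathbb E^*\gamma$. At these moves $\Delta h_t=\beta_{t-1}\Delta\alpha_t$. With exact weights, the contribution would therefore be $-\mathbb E[(\alpha-1)\omega^T\phi]$. By Cauchy–Schwarz, the error is at most
$$\|h-1\|\Big(\mathbb E\sum_te_{t-1}^2(\Delta m_t)^2\Big)^{1/2}.$$

The sequence $e_t$ is nondecreasing and $e_0=0$. Summation by parts gives
$$\mathbb E\sum_te_{t-1}^2(\Delta m_t)^2=\mathbb E\sum_s(e_s^2-e_{s-1}^2)\,\mathbb E\Big[\sum_{t>s}(\Delta m_t)^2\,\Big|\,n_s\Big]\le4B^2\|e\|^2.$$
By (6) and Lemma 2, the error is at most $\Lambda\sqrt J\|\tilde h-h\|$.

In the same way, the max moves contribute $\mathbb E[(\beta-1)\omega^T\phi]$ up to the same error. The two main terms add up to $J$ by (3). ∎

### Part 4: Convergence

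Let $\Lambda_1\ge1$ be a constant for which Lemma 4 holds. Choose $D$ from Lemma 3 with $A=2\Lambda_1$.

The expected loss in step 1 equals $\mathbb E_x\|h_c-h\|^2$ up to an additive constant. Lemma 1 applies on the polydisc of radius $w/d$ around $\theta$, so Cauchy's estimates give $|H_\nu|\le\Lambda(d/w)^{|\nu|}$. There are at most $(d+1)^D$ coefficients. The gradients of the loss and the diameter of the feasible box are thus at most $d^{\exp(O(B^2))}$.

Averaged projected stochastic gradient descent therefore reaches expected excess loss $\epsilon/(4\Lambda_1^2)$ with $d^{\exp(O(B^2))}\epsilon^{-2}$ samples. Clipping only reduces the error. In expectation over these samples,
$$\Lambda_1^2\,\mathbb E_x\|\tilde h-h\|^2\le J(\theta)/4+\epsilon/4.$$

The bias in Lemma 4 is at most $J(\theta;x)/4+\Lambda_1^2\|\tilde h-h\|^2$. Given the current iterate, the mean of $\omega^T\gamma$ is therefore at least $J(\theta)/2-\epsilon/4$.

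Projection onto $\Theta$ does not increase the distance to $\theta^*$. So one round changes $\|\omega\|_2^2$ by at most $-2\eta\,\omega^T\gamma+\eta^2\|\gamma\|_2^2$. Initially $\|\omega\|_2^2\le4d$. Summing over $T$ rounds, the expectation of $J(\hat\theta)$ is at most
$$\frac\epsilon2+\frac{4d}{\eta T}+\eta\Lambda_1d.$$
This is at most $\epsilon$ for $\eta=\epsilon/(4\Lambda_1d)$ and $T=\lceil64\Lambda_1d^2/\epsilon^2\rceil$. Each sample costs $\mathrm{poly}(N)\,d^{O(D)}$ operations. ∎

## B Proof of Theorem 2

**Notation.** Symbols introduced in this appendix are local to it. The hidden bits are $y\in\{\pm1\}^{3\times r}$. Put $\tau_{k,j}=y_{k,1}\cdots y_{k,j}$, with $\tau_{k,0}=1$, and let $\pi_k=\tau_{k,r}$. Abbreviate $\tau_j=\tau_{1,j}$, $a=\pi_2$ and $b=\pi_3$.

A monomial in $y$ is *masked* if it contains every variable of some row. A function of $y$ is *flat* if it is a constant plus a linear combination of masked monomials. We will make every node probability flat.

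### Part 1: The Strategies

Fix $\delta\le1/10$, the reciprocal of an integer, to be chosen in Part 4. Let $\sigma$ be the logistic function. Define $e(\xi)=(1+\delta\xi)/2$ and, for signs $\xi,\xi'$,
$$s(\xi,\xi')=\sigma\big(\lambda(e(\xi)+e(\xi'))\big)=s_0+s_1(\xi+\xi')+s_2\xi\xi'.$$

With $F(\ell)=\ell\sigma(\ell)$, we have
$$4\lambda(s_2+\delta s_1)=F(\lambda+\lambda\delta)+F(\lambda-\lambda\delta)-2F(\lambda).$$
The second derivative $F''(\ell)=\sigma'(\ell)(2-\ell\tanh(\ell/2))$ is positive on $[1.8,2.2]$ and negative on $[2.7,3.3]$. So we can fix $\lambda\in(2,3)$ with $s_2=-\delta s_1$. Note that $s_1>0$. This choice gives

$$e(\xi)s(\xi,\xi')\in\mathrm{span}\{1,\xi,\xi'\},\qquad s(\xi,\xi')-s(\xi,-\xi')=2s_1(1-\delta\xi)\xi'. \tag{7}$$

Next we define a graph on monomials. For each row $k$, and each of the three nontrivial products $m$ of the other two rows' parities, form the path $m\tau_{k,0},\dots,m\tau_{k,r}$. Let $\mathcal H$ be the union of these nine paths. It has bounded degree and $O(r)$ vertices, all of them masked. It is connected, because each path joins $m$ to $m\pi_k$, and these steps connect all seven nontrivial products of $\pi_1,\pi_2,\pi_3$.

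Write each edge as $(\chi,\chi\bar y)$, where $\bar y$ is a single variable. Assign it a *partner* edge at the same position on another path of the same row. For either endpoint $\psi$ of the partner, $\chi\psi$ is masked.

Every information set has two actions, *continue* and *stop*. A *family* is a list of monomials $(\chi_1,\dots,\chi_l)$ together with one information set for each sign vector $\varepsilon\in\{\pm1\}^l$. Put $\xi_i=\varepsilon_i\chi_i$. The families, and their target probabilities of continuing, are as follows.

- **Basic families.** For each $\chi\in\mathcal H$, each player has a family $(\chi)$ with probability $e(\xi_1)$.
- **Bridges.** Take an edge $(\chi,\chi\bar y)$ and either endpoint $\psi$ of its partner. The min player has a family $(\chi,\psi)$, and the max player has a family $(\chi\bar y,\psi\bar y)$. Both use probability $e(\xi_1+\xi_2)$.
- **Second moves.** The min player has $U_j=(b,a,a\tau_j)$ for $0\le j\le r$. The max player has $V_j=(a,b,b\tau_j)$ for $0\le j<r$. The probability is $s(\xi_2,\xi_3)$.

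Basic and bridge sets are first moves. The set $\varepsilon$ of a second-move family follows *continue* at the set $\varepsilon_1$ of its owner's basic family $(\chi_1)$. Its target realization weight is thus $e(\xi_1)s(\xi_2,\xi_3)$. All action probabilities are at least $1-\sigma(3.3)>1/30$.

### Part 2: The Tree

Chance picks a *match*, which names at most one information set of each player. The moves needed to reach and play these sets occur in this order: min's first move, max's first move, min's second move, max's second move. A player is told only its current information set, so recall is perfect. If anyone stops, the game ends with payoff zero.

We include the following matches.

1. Any set of a basic family, a bridge, $U_0$ or $U_r$, with no opposing move.
2. Any set of a basic family or bridge, against the opponent's basic sets for each monomial on its list. Also any set of $U_0$ or $U_r$, against the opponent's basic sets for each nontrivial product of $\pi_1,\pi_2,\pi_3$.
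3. The set $(\varepsilon_1,\varepsilon_2)$ of a min bridge, against the set $(\varepsilon_1,-\varepsilon_2)$ of the corresponding max bridge.
4. The set $\varepsilon$ of a second-move family, against the opponent's basic set with monomial $\chi_i$ and sign $\varepsilon_i$, for $i=2,3$.
5. The set $U_j(\varepsilon_1,\varepsilon_2,\pm1)$ against $V_{j'}(\varepsilon_2,\varepsilon_1,\pm1)$, for $j\in\{j',j'+1\}$ and all four choices of the last signs.

There are $O(r)$ matches. Chance gives probability $1/2$ to the type 1 match of min's basic set with monomial $a$ and sign $+1$, which we call the *distinguished* match. It splits the remaining probability evenly.

**Lemma 5.** *Under the target strategies, every node probability is flat.*

*Proof.* It suffices to check the successive products of continuation probabilities, since stopping probabilities are differences of these.

In types 1 and 2, each product is a function of $\pi_1,\pi_2,\pi_3$, or of one masked monomial, or of two masked monomials whose product is masked. Such functions are flat.

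In type 3, the first factor is flat. The full product is $e(\xi_1+\xi_2)\,e(\bar y(\xi_1-\xi_2))$, where $\xi$ refers to the min bridge. Its quadratic part vanishes, because $(\xi_1+\xi_2)(\xi_1-\xi_2)=0$.

In types 4 and 5, each factor $s(\xi,\xi')$ is preceded by the opponent's factor $e(\xi)$ or $e(\xi')$. By (7) and the symmetry of $s$, every successive product has the form $f_1f_2$, with $f_1\in\mathrm{span}\{1,a,a\tau_j\}$ and $f_2\in\mathrm{span}\{1,b,b\tau_{j'}\}$ for some $j,j'$. Every nonconstant monomial of $f_1f_2$ contains all of row 2 or all of row 3. ∎

### Part 3: The Payoffs

**Lemma 6.** *There are leaf payoffs, affine in $y$, for which the target solves (1) for every $y\in\{\pm1\}^{3\times r}$. The absolute values of the coefficients of each payoff sum to $O(r^2)$.*

*Proof.* Use the realization weights $u_I,v_{I'}$ of the *continue* actions as coordinates. By choosing the payoff of a match, we can add any term $c(y)u_Iv_{I'}$ with affine $c$ to the objective of (1). An absent player has weight $1$. The objective is convex-concave and the target is interior. It therefore suffices to make all partial derivatives vanish at the target.

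Within each family, change coordinates to the *modes*
$$A_S=2^{-l}\sum_\varepsilon\varepsilon^Su_\varepsilon,\qquad S\subseteq[l],$$
and likewise for the max player. Here $\varepsilon^S=\prod_{i\in S}\varepsilon_i$, and the inverse map is $u_\varepsilon=\sum_S\varepsilon^SA_S$. The *monomial* of $A_S$ is $\chi^S$. Its *defect* is the derivative of the objective in $A_S$, evaluated at the target.

Let hats denote coefficients in the multilinear expansion in $\xi$. If the target weight is $f(\xi)$, then $A_S$ has value $\hat f(S)\chi^S$. If the derivative in $u_\varepsilon$ is $R(\xi)$, then $A_S$ has defect $2^l\hat R(S)\chi^S$.

We build the payoffs in four steps. From Step 1 onward, the following properties hold.

- A mode with monomial $1$ has a defect that is affine in $y$.
- Every other defect is a constant multiple of the mode's monomial.
- The defect is zero for the mode $\{1,2\}$ of each bridge, and for every mode of a second-move family other than $U_0$ and $U_r$.

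The nontrivial monomials of all remaining modes lie in $\mathcal H$. For $\chi\in\mathcal H$, define the *charge* $Q(\chi)$ as the sum of value times defect over min modes with monomial $\chi$, minus the same sum over max modes. It is a constant, since $\chi^2=1$.

*Step 1: second moves.* At a second move, the derivative of $\Psi$ is $\mathrm{logit}\,s=\lambda(e(\xi_2)+e(\xi_3))$. Cancel it using the two matches of type 4, with coefficient $-\lambda$ for min's second moves and $+\lambda$ for max's.

At a first move, the derivative of $\Psi$ is the logit of its probability plus the sum of $\log(1-s)$ over its children. That sum runs over all signs, so it is constant. The new payoff terms add to the derivative at a basic set a sum of second-move weights over all the other signs. This sum depends only on the basic set's own argument $\xi_1$. For a bridge, $\mathrm{logit}\,e(\xi_1+\xi_2)$ is odd and has no $\xi_1\xi_2$ term.

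The three properties now hold, and the defects have total size $O(r)$.

*Step 2: making the total charge zero.* For each $\varepsilon_1,\varepsilon_2$, define
$$X_j=u_{U_j(\varepsilon_1,\varepsilon_2,1)}-u_{U_j(\varepsilon_1,\varepsilon_2,-1)},\qquad Z_j=v_{V_j(\varepsilon_2,\varepsilon_1,1)}-v_{V_j(\varepsilon_2,\varepsilon_1,-1)}.$$
With $\xi_1=\varepsilon_1b$ and $\xi_2=\varepsilon_2a$, equation (7) gives the target values
$$X_j=2s_1e(\xi_1)(1-\delta\xi_2)\,a\tau_j,\qquad Z_j=2s_1e(\xi_2)(1-\delta\xi_1)\,b\tau_j.$$

Matches of type 5 allow the term
$$\sum_{\varepsilon_1,\varepsilon_2}\varepsilon_1\varepsilon_2\sum_{j=1}^r(X_{j-1}-y_{1,j}X_j)\,Z_{j-1}.$$
Since $\tau_j=y_{1,j}\tau_{j-1}$, its derivative vanishes in every $Z_j$, and in $X_j$ for $0<j<r$. Its derivative in the weight of $U_0(\varepsilon)$ is
$$R(\xi)=s_1(\xi_1-\delta)(\xi_2+\delta)\,\xi_3.$$
Its derivative in the weight of $U_r(\varepsilon)$ is $-R(\xi)$, with that family's own $\xi$.

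For each $S$, the changes in value times defect at $U_0$ and at $U_r$ are opposite. They cancel in the total charge unless exactly one of the two modes has monomial $1$. This happens only for $S=\{2,3\}$, whose monomial is $1$ in $U_0$ and $\pi_1$ in $U_r$. For this $S$ we have $\hat f(S)=-\delta s_1/2$ and $\hat R(S)=-\delta s_1$. So the term changes the total charge by
$$-8\hat f(S)\hat R(S)=-4\delta^2s_1^2\ne0.$$
Add the multiple of it, of size $O(r)$, that makes $\sum_\chi Q(\chi)=0$.

*Step 3: making every charge zero.* For a pair of corresponding bridges with modes $A$ and $A'$, matches of type 3 allow the term
$$\bar y\sum_\varepsilon u_{\varepsilon_1,\varepsilon_2}v_{\varepsilon_1,-\varepsilon_2}=4\bar y\,(A_\emptyset A'_\emptyset+A_1A_1'-A_2A_2'-A_{12}A'_{12}).$$
The values of the four min modes are $\frac12,\frac\delta2\chi,\frac\delta2\psi,0$. The values of the max modes are $\frac12,\frac\delta2\chi\bar y,\frac\delta2\psi\bar y,0$.

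The term thus preserves the three properties. It changes the charges at $\chi,\chi\bar y,\psi,\psi\bar y$ by $\delta^2,-\delta^2,-\delta^2,\delta^2$ respectively. If we add the terms for both choices of $\psi$, the last two changes cancel. So we can move any amount of charge along any edge of $\mathcal H$. Routing along a spanning tree makes every charge zero, with coefficients of size $O(r)$.

*Step 4: clearing the defects.* Let a min mode $A$ and a max mode $A'$ have the same monomial $\chi\neq1$. Adding a constant multiple of $AA'$ preserves the three properties and every charge. When one of the two modes is basic and the other can have a nonzero defect, matches of type 2 allow this term.

A basic mode with monomial $\chi$ has the nonzero value $\delta\chi/2$. Pairing with the opponent's basic mode therefore cancels the defect of each non-basic mode with monomial $\chi$. After doing so, cancel the defect of max's basic mode in the same way. Only min's basic mode remains, and its defect is zero because $Q(\chi)=0$. Finally, cancel the affine defects of the modes with monomial $1$, using matches of type 1.

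Each mode occurs in $O(1)$ terms in Steps 2–4. The coefficients of every match therefore have total size $O(r)$. Dividing by the chance probability of the match gives $O(r^2)$. ∎

### Part 4: The Reduction

The context consists of three independent uniform matrices $x^1,x^2,x^3\in\{\pm1\}^{r\times n}$. Let $\Theta$ be a product of $r$ simplices, and put $y_{k,l}=\sum_m\theta_{l,m}x^k_{l,m}$. The payoffs of Lemma 6 are affine in $\theta$, with $B=O(r^2)$. The candidates are the vertices of $\Theta$, at which $y_{k,l}=x^k_{l,i_l}$.

Claim (a) follows from Parts 1–3.

For (b), the distinguished match yields a sign of mean $\delta a$. Distinct secrets give orthogonal parities $a$. Hoeffding's inequality and a union bound over the $n^r$ secrets prove the claim.

**Simulating a play.** Condition on a match. The law of the leaf depends on at most four monomials. By Lemma 5 it has the form
$$\nu(z)+\sum_{\chi\in\mathcal S}c_\chi(z)\chi(y),$$
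where $\mathcal S$ is a set of at most 15 masked monomials and $\sum_zc_\chi(z)=0$. Each action probability varies with $y$ by a factor $1+O(\delta)$, with an absolute constant. Hence $|c_\chi(z)|=O(\delta)\nu(z)$. Choose $\delta$ so that $15|c_\chi(z)|\le\rho\,\nu(z)$.

Given a parity example $(W,\zeta)$, draw a match and a uniform $\chi\in\mathcal S$. Pick a row $k$ that $\chi$ contains entirely, and draw the other two matrices uniformly. For each $l$, let row $l$ of $x^k$ be the entrywise product of row $l$ of $W$ with row $l$ of every other $x^{k'}$ for which $y_{k',l}$ occurs in $\chi$.

Then $x$ is uniform, and independent of the match and of $\chi$. Moreover $\chi(y)=\prod_lW_{l,i_l}$. Output the leaf $z$ with probability
$$\nu(z)+|\mathcal S|\,c_\chi(z)\,\zeta/\rho.$$
This is a probability distribution, and averaging over $\zeta$ and $\chi$ gives the correct law.

The number $e^{\lambda\delta}$ is algebraic, since it solves a nontrivial rational equation. All probabilities and payoffs can therefore be computed to exponential accuracy in polynomial time.

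**Decoding.** The leaf *continue* of the distinguished match has probability $(1+\delta a)/4$. Put $\epsilon_0=\delta/40$. Given a predictor with error $\epsilon_0$, compare its probability for this leaf with $1/4$. By Markov's inequality, this gives a function that equals $a$ on at least $9/10$ of the contexts.

Flipping the entry $x^2_{l,m}$ changes $a$ exactly when $m=i_l$. On a random context, our function answers this test correctly with probability at least $4/5$. Majority votes recover the secret, which proves (c).

**Counting queries.** For (d) we use the argument of Blum et al. [1994]. Let $\mathbb P_0$ draw $x$ uniformly, and independently draw a match and then a leaf from its $\nu$. Under secret $i$, the data have density $1+f_i$ with respect to $\mathbb P_0$, where $|f_i|\le1$.

For each leaf, $f_i$ is a combination of monomials in $x$. Each of them comes from a masked monomial, and so determines $i$. The functions $f_i$ are therefore orthogonal under $\mathbb P_0$. By Bessel's inequality, the mean of any query differs from its mean under $\mathbb P_0$ by more than $t$ for at most $t^{-2}$ secrets.

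Fix the learner's random bits, and answer its $Q$ queries according to $\mathbb P_0$. These answers are valid for all but $Qt^{-2}$ secrets. The resulting predictor has error at most $\epsilon_0$ for at most one secret, because distinct parities agree on only half of the contexts. For a uniformly random secret, the success probability is thus at most $(Qt^{-2}+1)/n^r$. This proves (d). ∎
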